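# Differentially Private Nested Proximal Sampling for Non-Convex Learning at the Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely non-convex problems, such as neural network training and nonnegative matrix factorization, can be solved to global optimality under differential privacy. With $p$ parameters and $n$ records, the exponential mechanism has excess risk of order $p/n$, whereas convex problems admit $\sqrt p/n$. We show that this gap closes when each record reads the parameters through few linear measurements. We introduce Differentially Private Nested Proximal Sampling (DP-NPS), which is $\mu$-Gaussian differentially private and has excess risk $\tilde O(\kappa\, w(\Theta)/(n\mu))$. Here $w(\Theta)$ is the Gaussian width of an arbitrary compact parameter set, and $\kappa$ measures how much one record reads. No convexity, smoothness or distributional assumption is needed. Every Lipschitz generalized linear loss thus attains the convex rate, and norm-bounded ReLU networks pay only the square root of their input dimension. We prove a lower bound that matches up to logarithms, and show that no single Gibbs distribution achieves the new rate. Like the exponential mechanism, DP-NPS is not computationally efficient.

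## 1 Introduction

Private learning is well understood for convex losses. On the unit ball of $\mathbb R^p$, the optimal excess empirical risk under $(\varepsilon,\delta)$-differential privacy is $\tilde\Theta(\sqrt p/(n\varepsilon))$ [Bassily et al., 2014]. The models trained in practice are non-convex. For them, the general guarantee of global optimality is still the $\tilde O(p/(n\varepsilon))$ of the exponential mechanism [McSherry and Talwar, 2007].

One route to a better trade-off is to run a noisy gradient method for a long time and hide its intermediate states. Chen and Liu [2025] pursue this route for neural networks and nonnegative matrix factorization (NMF). They make network training multi-convex through the auxiliary variables $u_d=W_dx_d$, experiment with decreasing noise, and leave the analysis of utility open. Behind their work lies a basic question: *can any private algorithm solve these problems as accurately as convex ones?*

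We show that it can, at fixed hidden width or rank. The auxiliary variables point to the reason. A record touches the matrix $W_d$ only through the short vector $W_dx_d$. Our algorithm samples increasingly accurate noisy copies of the parameters, which we call probes. Each probe nearly determines these short vectors for any fixed record. That record therefore has little influence on the next probe, which can be drawn at half the temperature. Our contributions are as follows:

- We propose DP-NPS and bound its excess risk by $\tilde O(\kappa\, w(\Theta)/(n\mu))$ (Theorem 4.5). To our knowledge, this is the first worst-case guarantee at the convex rate for the global optimum of a non-convex generalized linear loss.
- We apply the bound to deep networks and to NMF. In both, the dependence on the data dimension drops from linear to square root.
- For losses that read $k$ linear measurements, we determine the minimax risk on the unit ball to be $\tilde\Theta(\sqrt{kp}/(n\mu))$ (Theorem 4.7). We also show that every regularized Gibbs distribution loses $\Omega(p/(n\mu))$ already at $k=1$ (Theorem 4.8).

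**Terminology and Notation.** Two datasets of size $n$ are neighbors if they differ in one record. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Gaussian width of $\Theta$ is $w(\Theta)=\mathbb E\sup_{\theta\in\Theta}\langle G,\theta\rangle$, where $G\sim\mathcal N(0,I)$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 2 Related Works

**Hidden State Assumption.** Hiding the iterates improves privacy for convex losses [Feldman et al., 2018, Ye and Shokri, 2022, Altschuler and Talwar, 2022]. Chien and Li [2024] obtain convergent bounds on bounded domains under Hölder continuous gradients. Annamalai [2024] constructs non-convex losses for which hiding gains nothing. These works do not bound the global excess risk of non-convex problems.

**Private Convex Optimization.** Optimal empirical and population rates are due to Bassily et al. [2014, 2019]. Talwar et al. [2014] give bounds in terms of Gaussian width, and Gopi et al. [2022] attain the optimal rates with a regularized Gibbs distribution. All of these rely on convexity.

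**Private Non-Convex Optimization.** For general Lipschitz losses, the rate $p/(n\varepsilon)$ is essentially optimal [Ganesh et al., 2022, 2023]. Other guarantees concern stationary points [Arora et al., 2023], assume a statistical model [Wang et al., 2019], or are margin bounds that decay more slowly in $n$ [Bassily et al., 2022].

**Multi-Scale Methods.** Geometric scales appear in private localization [Feldman et al., 2020] and private chaining [Błasiok et al., 2019]. Recursion (4) below has the form of the Parisi recursion for spin glasses [Panchenko, 2013], and Asadi and Abbe [2020] use multi-level Gibbs distributions to study generalization. The quadratic coupling is that of the proximal sampler [Lee et al., 2021]. Our new step is to show that the probes stay accurate for every objective (Lemma 4.3), and to derive privacy from this.

## 3 Preliminary

### 3.1 Private Optimization with Layered Losses

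Given records $z_1,\dots,z_n$ and a public compact set $\Theta\subset\mathbb R^p$, we consider

$$\min_{\theta\in\Theta}\ \mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_i).\tag{1}$$

The excess risk of an output $\hat\theta\in\Theta$ is $\mathbb E\mathcal L(\hat\theta)-\min_\Theta\mathcal L$.

**Definition 3.1** (Gaussian differential privacy [Dong et al., 2022]). An algorithm is $\mu$-GDP if its output laws $P,P'$ on any two neighbors satisfy $\mathbb E_{P'}\chi\le\Phi(\Phi^{-1}(\mathbb E_P\chi)+\mu)$ for every measurable $\chi$ with values in $[0,1]$.

This implies $(\alpha,\alpha\mu^2/2)$-Rényi differential privacy for all $\alpha>1$. For $\varepsilon\le1$ and $\delta\le1/e$, the choice $\mu=\varepsilon/(2\sqrt{\ln(1/\delta)})$ gives $(\varepsilon,\delta)$-differential privacy.

We split vectors in $\mathbb R^p$ into blocks, $\theta=(\theta_0,\dots,\theta_D)$.

**Definition 3.2** (Layered function). A function $h:\Theta\to\mathbb R$ is *$\kappa$-layered* if there are a Borel function $\hat h:\mathbb R^p\to\mathbb R$, positive numbers $\kappa_0,\dots,\kappa_D$ with sum $\kappa$, and Borel matrix-valued maps $A_0,\dots,A_D$ such that

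$$|h(\theta)-\hat h(y)|\le\sum_{d=0}^D\|A_d(y)(\theta_d-y_d)\|\qquad\text{for all }\theta\in\Theta,\ y\in\mathbb R^p,\tag{2}$$

where $A_d(y)$ depends only on $y_0,\dots,y_{d-1}$ and $\|A_d(y)\|_F\le\kappa_d$.

Thus $h$ reads each block linearly, and the measurements may depend on earlier blocks. Taking $y\in\Theta$ in (2) shows that $\hat h=h$ on $\Theta$ and that $h$ is $\kappa$-Lipschitz.

**Assumption 3.3.** For every possible record $z$, the loss $\ell(\cdot\,;z)$ is $\kappa$-layered.

### 3.2 Case Study: Layered Losses in Machine Learning Applications

The constants below are verified in Appendix A.

**Generalized Linear and Multi-Index Losses.** Let $\theta=W\in\mathbb R^{k\times s}$ and $\ell(W;z)=g_z(Wx_z)$, where $\|x_z\|\le1$ and $g_z$ is any 1-Lipschitz function. We call this a *$k$-index loss*. It has $\kappa=\sqrt k$. Generalized linear losses are the case $k=1$.

**Neural Network Training.** Let $\theta=(W_0,\dots,W_D)$ with $W_d\in\mathbb R^{m_{d+1}\times m_d}$. A record has an input $x_0$ with $\|x_0\|\le1$ and a label $c$. Its loss is

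$$\mathcal R(W_Dx_D,c),\qquad x_{d+1}=\sigma_d(W_dx_d).$$

Assume that $\mathcal R(\cdot,c)$ and all $\sigma_d$ are 1-Lipschitz, that $\sigma_d(0)=0$, and that $\|W_d\|_2\le1$ and $\|W_d\|_F\le B_d$ on $\Theta$. Then

$$\kappa=\sum_{d=0}^D\sqrt{m_{d+1}},\qquad w(\Theta)\le\sum_{d=0}^DB_d\sqrt{m_dm_{d+1}}.$$

The input dimension $m_0$ does not enter $\kappa$. The set $\Theta$ may also impose sparsity, quantization or tied weights.

**Nonnegative Matrix Factorization.** A record is a row $a\in\mathbb R^s$ with $\|a\|\le1$. We release a nonnegative factor $Q\in\mathbb R^{k\times s}$ with unit rows. The record's own coefficients stay hidden, so its loss is

$$\min_{x\ge0}\tfrac12\|a-Q^\top x\|^2.$$

With the parametrization $\theta=(Q,\sqrt k\,QQ^\top)$, we have $\kappa=\frac32\sqrt k$ and $w(\Theta)\le k\sqrt s+2k^2$.

## 4 Differentially Private Nested Proximal Sampling

In Sections 4.1 and 4.2, $\Theta$ is finite, with $N\ge2$ points, diameter $R$ and Gaussian width $w$. Compact sets are handled by a net in Section 4.3.

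### 4.1 Differentially Private Update Scheme

Fix an integer $L\ge1$ with $2^L\ge\ln N$. Define the radii and inverse temperatures

$$b=\frac{\mu}{32\sqrt{L+1}},\qquad r_l=2^{-l}R\quad(0\le l\le L),\qquad\beta_l=\frac b{\kappa\, r_{l-1}}\quad(1\le l\le L+1).\tag{3}$$

For an objective $F:\Theta\to\mathbb R$ and probes $y^1,\dots,y^L\in\mathbb R^p$, let

$$H_l(\theta)=F(\theta)+\sum_{j=1}^l\frac{\|\theta-y^j\|^2}{2\beta_jr_j^2},\qquad 0\le l\le L.$$

For $l\le L$, let $\nu_l$ be Lebesgue measure divided by $(2\pi r_l^2)^{p/2}$. We treat the output as a last variable $y^{L+1}\in\Theta$, and let $\nu_{L+1}$ be the uniform distribution on $\Theta$. The value functions $V_l=V_l^F(y^1,\dots,y^l)$ are defined backwards:

$$V_{L+1}=H_L(y^{L+1}),\qquad V_{l-1}=-\frac1{\beta_l}\ln\int e^{-\beta_lV_l}\,\nu_l(dy^l).\tag{4}$$

> **Algorithm 1** Differentially Private Nested Proximal Sampling (DP-NPS)
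>
> **Input:** records $z_1,\dots,z_n$, finite set $\Theta$, constants $\kappa,\mu,L$.
> 1. Set $F=n\mathcal L$ and define $V_0,\dots,V_{L+1}$ by (4).
> 2. For $l=1,\dots,L+1$: given $Y^1,\dots,Y^{l-1}$, draw $Y^l$ with density $e^{-\beta_l(V_l-V_{l-1})}$ with respect to $\nu_l$.
> 3. Output $\hat\theta=Y^{L+1}$.

Each step is an exponential mechanism whose score anticipates all later steps. The first lemma shows that the algorithm is well defined.

**Lemma 4.1** (Value bounds). For every $F$ and $0\le l\le L$,

$$\min_\Theta H_l-\frac{2(L-l)\kappa w}{b}\ \le\ V_l\ \le\ \min_\Theta H_l+\frac{\ln N}{\beta_{L+1}}.$$

The proof is in Appendix B.1.

### 4.2 Privacy Accounting Analysis

The inverse temperature doubles at each step, so composing the worst-case sensitivities would gain nothing. We use two lemmas instead. Both hold when steps 2 and 3 are run with an *arbitrary* objective $F$. Let $\mathcal G_l=\sigma(Y^1,\dots,Y^l)$, with $\mathcal G_0$ and $\mathcal G_{-1}$ trivial.

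**Lemma 4.2** (Tilting). For $g:\Theta\to\mathbb R$, $0\le l\le L$, $0<\beta\le\beta_{l+1}$ and every $y^1,\dots,y^l$,

$$\mathbb E\big[e^{-\beta g(\hat\theta)}\,\big|\,y^1,\dots,y^l\big]\le e^{-\beta(V_l^{F+g}-V_l^F)}.$$

Moving a probe is the same as tilting the objective by an affine function. Since $\nu_l$ is translation invariant, Lemma 4.2 yields concentration.

**Lemma 4.3** (Probes predict every layered loss). If $h$ is $\kappa$-layered and $1\le l\le L$, then

$$\mathbb E\left[\exp\left(\frac{(h(\hat\theta)-\hat h(Y^l))^2}{4\kappa^2r_l^2}\right)\,\middle|\,\mathcal G_{l-1}\right]\le\sqrt e.$$

The proofs are in Appendices B.2 and B.3. The bound depends on neither the dimension nor the number of local minima of $F$.

**Theorem 4.4.** Under Assumption 3.3, Algorithm 1 is $\mu$-GDP, even if all probes are released.

*Proof Sketch.* Interpolate between neighbors by $F+th$. The derivative in $t$ of the log-density of the transcript is $-\sum_l\beta_l(M_l-M_{l-1})$, where $M_l=\mathbb E[h(\hat\theta)\mid\mathcal G_l]$. By Lemma 4.3, the probe $Y^{l-1}$ already determines $h(\hat\theta)$ to within $O(\kappa r_{l-1})$. Each term is therefore sub-Gaussian at scale $\beta_l\kappa r_{l-1}=b$, and their sum is sub-Gaussian at scale $b\sqrt{L+1}$. Integrating over $t$ gives the claim. The complete proof is in Appendix B.4.

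### 4.3 Utility Guarantees

**Theorem 4.5** (Main result). Let $\Theta\subset\mathbb R^p$ be compact, let Assumption 3.3 hold, and let $\mu>0$. Put $L=\lceil\log_2(p\ln(3+2n\mu))\rceil$. Algorithm 1, run on a data-independent net of $\Theta$, is $\mu$-GDP. On every dataset it satisfies

$$\mathbb E\mathcal L(\hat\theta)-\min_\Theta\mathcal L\ \le\ 100\,(L+1)^{3/2}\,\frac{\kappa\,w(\Theta)}{n\mu}.$$

The proof is in Appendix C. Table 1 applies the theorem to Section 3.2.

| Problem | Exponential mechanism | DP-NPS |
|---|---|---|
| Generalized linear loss, unit ball | $p$ | $\sqrt p$ |
| $k$-index loss, unit Frobenius ball | $p$ | $\sqrt{kp}$ |
| Network with input dimension $m_0$, other sizes fixed | $m_0$ | $\sqrt{m_0}$ |
| Network of fixed depth, all widths $m$, $B_d=1$ | $m^2$ | $m^{3/2}$ |
| NMF of rank $k$ with $s$ columns | $ks$ | $k^{3/2}(\sqrt s+k)$ |

Table 1: Excess risk bounds multiplied by $n\mu$, up to logarithmic factors.

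**Corollary 4.6.** For generalized linear losses on a compact subset of the unit ball, with i.i.d. records, DP-NPS has expected excess population risk at most

$$\frac2{\sqrt n}+\tilde O\left(\frac{\sqrt p}{n\mu}\right).$$

Up to logarithms, this is the optimal rate of private stochastic *convex* optimization [Bassily et al., 2019]. The privacy term reaches the sampling error at about $p/\mu^2$ records. The bound for the exponential mechanism needs about $p^2/\mu^2$.

### 4.4 Lower Bounds

Call an algorithm *$\tau$-stable* if its output laws on neighbors are within $\tau$ in total variation. A $\mu$-GDP algorithm is $(\mu/2)$-stable, and an $(\varepsilon,\delta)$-private algorithm is $(\varepsilon+\delta)$-stable.

**Theorem 4.7.** Let $\Theta$ be the unit Frobenius ball of $\mathbb R^{k\times s}$, and let $p=ks$, $0<\tau\le1/6$ and $n\ge p/\tau$. Every $\tau$-stable algorithm has excess risk at least $\sqrt{kp}/(175\,n\tau)$ on some dataset of $k$-index losses.

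In this range, the minimax risk under $\mu$-GDP is therefore $\tilde\Theta(\sqrt{kp}/(n\mu))$. It runs from the convex rate at $k=1$ to the general non-convex rate at $k=p$.

A *Gibbs mechanism* samples from a law proportional to $e^{-\beta n\mathcal L}\,d\nu$. Here $\beta>0$ and the probability measure $\nu$ are arbitrary but data-independent, so $\nu$ can absorb any regularizer.

**Theorem 4.8.** Let $\Theta$ be the unit ball of $\mathbb R^p$, and let $p\ge100$, $0<\tau\le1/6$ and $n\ge p/\tau$. Every Gibbs mechanism that is $\tau$-stable for generalized linear losses has excess risk at least $p/(3200\,n\tau)$ on some dataset of such losses.

Both proofs are in Appendix D.

## 5 Discussion and Future Works

**Comparison with Hidden State Training.** Langevin diffusion with constant noise converges to a Gibbs distribution. By Theorem 4.8, this limit is worse than DP-NPS by a factor $\tilde\Omega(\sqrt p)$ in the worst case, however tightly its privacy is accounted. The theorem does not cover finite runs or time-varying noise.

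**Computation.** Our guarantee is information-theoretic. Problem (1) contains NP-hard instances, and we do not know how to implement (4) efficiently even with a non-private optimization oracle.

**Further Extensions.** A factor $(L+1)^{3/2}$ separates our upper and lower bounds. Theorem 4.7 shows that the output width must enter $\kappa$, but we do not know whether the hidden widths must. For square layers bounded only in spectral norm, our bound does not improve on the exponential mechanism.

## 6 Conclusion

We introduced DP-NPS, which privately approaches the global optimum of any layered loss over any compact parameter set. When each record reads a bounded number of linear measurements, non-convexity costs only logarithmic factors. This covers generalized linear models, norm-bounded networks of fixed depth and hidden width, and NMF of fixed rank.

## A Verification of the Case Studies

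On matrices with $k$ rows, the linear map $M\mapsto Mx$ has Frobenius norm $\sqrt k\|x\|$. This settles $k$-index losses, using one block and $\hat h(y)=g_z(yx_z)$.

**Networks.** The assumptions give $\|x_d\|\le1$ for all $d$. Let $\Pi$ be the projection onto the unit ball. For arbitrary matrices $y_0,\dots,y_D$, define

$$\hat x_0=x_0,\qquad\hat x_{d+1}=\Pi\,\sigma_d(y_d\hat x_d),\qquad\hat h(y)=\mathcal R(y_D\hat x_D,c).$$

Then $\hat x_d$ depends only on $y_0,\dots,y_{d-1}$, and $\|\hat x_d\|\le1$. Put $E_d=\|W_dx_d-y_d\hat x_d\|$ and $E_{-1}=0$. Since $\|x_d-\hat x_d\|\le E_{d-1}$ and $\|W_d\|_2\le1$,

$$E_d\le E_{d-1}+\|(W_d-y_d)\hat x_d\|.$$

As $|h(\theta)-\hat h(y)|\le E_D$, condition (2) holds with $\kappa_d=\sqrt{m_{d+1}}$. The width bound follows from Cauchy–Schwarz in each block.

**NMF.** The matrix $QQ^\top$ has nonnegative entries and unit diagonal, so $\|x\|\le\|Q^\top x\|$ for $x\ge0$. At a minimizer, $Q^\top x$ is the projection of $a$ onto a closed convex cone. Hence $\|x\|\le\|a\|\le1$, and the loss agrees on $\Theta$ with

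$$\hat h(y)=\min_{x\ge0,\ \|x\|\le1}\left\{\tfrac12\|a\|^2-\langle x,y_0a\rangle+\frac{x^\top y_1x}{2\sqrt k}\right\}.$$

It follows that

$$|h(\theta)-\hat h(y)|\le\|(\theta_0-y_0)a\|+\frac{\|\theta_1-y_1\|_F}{2\sqrt k}.$$

The second block has dimension $k^2$, so we may take $\kappa_0=\sqrt k$ and $\kappa_1=\sqrt k/2$.

The first block has width at most $k\sqrt s$. For a standard Gaussian $k\times k$ matrix $G$, we have $\langle G,QQ^\top\rangle\le k\|G\|_2$ and $\mathbb E\|G\|_2\le2\sqrt k$. The second block therefore has width at most $2k^2$.

## B Privacy Loss Analysis

### B.1 Proof of Lemma 4.1

We use the following inequality of Vitale [1996]. Every finite centered Gaussian family $(X_\theta)$ satisfies

$$\mathbb E\exp\max_\theta\big(X_\theta-\tfrac12\mathbb EX_\theta^2\big)\le\exp\big(\mathbb E\max_\theta X_\theta\big).$$

Taking $X_\theta=\langle G,\theta\rangle/r_l$ and substituting $y=r_lG$ gives

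$$\int\exp\left(-\frac{\operatorname{dist}(y,\Theta)^2}{2r_l^2}\right)\nu_l(dy)\le e^{w/r_l}.\tag{5}$$

The lemma holds for $l=L$, because $\nu_{L+1}$ is uniform on $N$ points. Suppose that it holds for some $l\ge1$.

For the upper bound, let $\theta$ minimize $H_{l-1}$. Then

$$V_l\le H_{l-1}(\theta)+\frac{\|\theta-y^l\|^2}{2\beta_lr_l^2}+\frac{\ln N}{\beta_{L+1}}.$$

Insert this into (4). The Gaussian integral equals one, which gives the upper bound for $l-1$.

For the lower bound, use

$$\min H_l\ge\min H_{l-1}+\frac{\operatorname{dist}(y^l,\Theta)^2}{2\beta_lr_l^2}.$$

By (4) and (5), passing to $l-1$ loses at most a further $w/(\beta_lr_l)=2\kappa w/b$. ∎

### B.2 Proof of Lemma 4.2

Let $\Delta_j=V_j^{F+g}-V_j^F$, so that $\Delta_{L+1}=g(\hat\theta)$. Expectations refer to the run with objective $F$. By (4),

$$\mathbb E\big[e^{-\beta_j\Delta_j}\mid y^1,\dots,y^{j-1}\big]=e^{\beta_jV_{j-1}^F}\int e^{-\beta_jV_j^{F+g}}\,d\nu_j=e^{-\beta_j\Delta_{j-1}}.$$

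For $j\ge l+1$ we have $\beta\le\beta_j$. Jensen's inequality for the power $\beta/\beta_j$ gives

$$\mathbb E\big[e^{-\beta\Delta_j}\mid y^1,\dots,y^{j-1}\big]\le e^{-\beta\Delta_{j-1}}.$$

Apply this for $j=L+1,\dots,l+1$. ∎

### B.3 Proof of Lemma 4.3

Condition throughout on $Y^1,\dots,Y^{l-1}$. Write $r=r_l$ and $Y=Y^l$, and let $q>0$ be the Lebesgue density of $Y$.

*Step 1: moving the probe.* Fix $y,\xi\in\mathbb R^p$. Replacing $y^l=y$ by $y+\xi$ adds to $H_l$ the function

$$g(\theta)=\frac{\|\xi\|^2/2-\langle\xi,\theta-y\rangle}{\beta_lr^2}.$$

The value $V_l$ depends on $F$ and the first $l$ probes only through the function $H_l$. Hence $V_l^{F+g}(y)=V_l^F(y+\xi)$. Lemma 4.2 with $\beta=\beta_l$ gives

$$\mathbb E\left[\exp\left(\frac{\langle\xi,\hat\theta-y\rangle}{r^2}-\frac{\|\xi\|^2}{2r^2}\right)\,\middle|\,Y=y\right]\le\frac{q(y+\xi)}{q(y)}.\tag{6}$$

*Step 2: a shear.* Fix a block $d$ and a vector $u$. Let $\xi(y)$ equal $r^2A_d(y)^\top u$ in block $d$ and zero elsewhere. Since $A_d(y)$ does not depend on $y_d$, integrating over $y_d$ first shows that $\int q(y+\xi(y))\,dy=1$.

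Inequality (6) holds for every pair $(y,\xi)$, so we may take $\xi=\xi(y)$ and integrate against $q$. With $A=A_d(Y)$ and $v_d=A(\hat\theta_d-Y_d)$, this yields

$$\mathbb E\exp\big(\langle u,v_d\rangle-\tfrac12r^2\|A^\top u\|^2\big)\le1.\tag{7}$$

*Step 3: averaging over $u$.* We use the method of mixtures [de la Peña et al., 2004]. Average (7) over $u\sim\mathcal N(0,(\kappa_dr)^{-2}I)$, and put $C=AA^\top/\kappa_d^2$. Tonelli's theorem and a Gaussian integral give

$$\mathbb E\left[\det(I+C)^{-1/2}\exp\left(\frac{v_d^\top(I+C)^{-1}v_d}{2\kappa_d^2r^2}\right)\right]\le1.$$

Since $C\succeq0$ and $\operatorname{tr}C\le1$, we have $\det(I+C)\le e$ and $(I+C)^{-1}\succeq I/2$. Therefore

$$\mathbb E\exp\left(\frac{\|v_d\|^2}{4\kappa_d^2r^2}\right)\le\sqrt e.$$

Finally, (2) gives

$$\frac{|h(\hat\theta)-\hat h(Y)|}{2\kappa r}\le\sum_d\frac{\kappa_d}\kappa\cdot\frac{\|v_d\|}{2\kappa_dr}.$$

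The lemma follows from the convexity of $x\mapsto e^{x^2}$. ∎

### B.4 Proof of Theorem 4.4

Suppose that the record $z$ is replaced by $z'$. Put $h=\ell(\cdot\,;z')-\ell(\cdot\,;z)$, and let $\hat h$ be the difference of the two functions supplied by Definition 3.2. For $t\in[0,1]$, let $P_t$ be the law of $(Y^1,\dots,Y^{L+1})$ under the objective $F+th$.

*Step 1: the derivative of the log-density.* With respect to $\bigotimes_l\nu_l$, the law $P_t$ has density

$$\exp\Big(-\sum_{l=1}^{L+1}\beta_l\big(V_l^{F+th}-V_{l-1}^{F+th}\big)\Big).$$

Backward induction in (4) shows that

$$\frac{d}{dt}V_l^{F+th}=M_l:=\mathbb E_t[h(\hat\theta)\mid\mathcal G_l].$$

These derivatives are bounded by $\max_\Theta|h|$, which justifies differentiating under the integral here and below. The derivative of the log-density is thus

$$S=-\sum_{l=1}^{L+1}Z_l,\qquad Z_l=\beta_l(M_l-M_{l-1}).$$

*Step 2: each increment is small.* Write $\psi(x)=e^{x^2}$. For $l\ge2$, let $X=h(\hat\theta)-\hat h(Y^{l-1})$. Applying Lemma 4.3 to both losses and using the convexity of $\psi$, we get

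$$\mathbb E_t\left[\psi\left(\frac X{4\kappa r_{l-1}}\right)\,\middle|\,\mathcal G_{l-2}\right]\le\sqrt e.$$

For $l=1$, let $X=h(\hat\theta)-h(\theta^\circ)$ for a fixed $\theta^\circ\in\Theta$. The same bound holds, because $|X|\le2\kappa R$.

In both cases $M_l-M_{l-1}=\mathbb E_t[X\mid\mathcal G_l]-\mathbb E_t[X\mid\mathcal G_{l-1}]$. Convexity, conditional Jensen and $\beta_l\kappa r_{l-1}=b$ now give

$$\mathbb E_t[\psi(Z_l/(8b))\mid\mathcal G_{l-2}]\le\sqrt e,\qquad\mathbb E_t[Z_l\mid\mathcal G_{l-2}]=0.$$

*Step 3: the sum is sub-Gaussian.* A centered variable $U$ with $\mathbb E\psi(U)\le\sqrt e$ satisfies $\mathbb Ee^{\lambda U}\le e^{\lambda^2}$ for all real $\lambda$. For $|\lambda|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. For $|\lambda|>1$, it follows from $\lambda U\le\lambda^2/4+U^2$. Hence

$$\mathbb E_t[e^{\lambda Z_l}\mid\mathcal G_{l-2}]\le e^{64b^2\lambda^2}.$$

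Each $Z_l$ is $\mathcal G_l$-measurable, so this bound can be iterated over the even indices and over the odd indices separately. Combining the two sums by Cauchy–Schwarz,

$$\mathbb E_te^{\lambda S}\le e^{128(L+1)b^2\lambda^2}=e^{\lambda^2\mu^2/8}.\tag{8}$$

*Step 4: from (8) to GDP.* Fix $\chi$ with values in $[0,1]$, and let $f(t)=\mathbb E_t\chi$. The laws $P_t$ are mutually absolutely continuous, so we may assume that $0<f(t)<1$ for all $t$. We have $f'=\mathbb E_t[\chi S]$. Jensen's inequality and (8) give

$$e^{\lambda f'/f}\le\frac{\mathbb E_t[\chi e^{\lambda S}]}f\le\frac{e^{\lambda^2\mu^2/8}}f.$$

Optimize over $\lambda$, and apply the same argument to $1-\chi$. With $a=\min(f,1-f)$, we obtain

$$|f'|\le\frac\mu2\,a\sqrt{2\ln(1/a)}.$$

Write $a=\Phi(-x)$ with $x\ge0$. The Mills ratio bounds of Komatu [1955] imply

$$\frac{\varphi(x)}{1+x}\le\Phi(-x)\le\frac{2\varphi(x)}{x+\sqrt2}.$$

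The left inequality gives $2\ln(1/a)\le x^2+\ln(2\pi)+2x\le(x+\sqrt2)^2$. The right inequality then gives

$$|f'|\le\mu\,\varphi(x)=\mu\,\varphi(\Phi^{-1}(f)).$$

Thus $t\mapsto\Phi^{-1}(f(t))$ is $\mu$-Lipschitz on $[0,1]$, which proves $\mu$-GDP. ∎

## C Utility Analysis

**Proof of Theorem 4.5.** First let $\Theta$ be finite, as in Section 4.1. Apply Lemma 4.2 with $l=0$, $g=-F$ and $\beta=\beta_1$. By Jensen's inequality,

$$\mathbb EF(\hat\theta)\le V_0^F-V_0^0,$$

where $V_0^0$ is the value of the zero objective. Bounding both terms by Lemma 4.1,

$$\mathbb EF(\hat\theta)-\min F\le\frac{\kappa R\,2^{-L}\ln N}b+\frac{2L\kappa w}b.$$

Two points at distance $R$ show that $w\ge R/\sqrt{2\pi}$, so $R\le3w$. The right side is therefore at most

$$\frac{(2L+3)\kappa w}b\le96\,(L+1)^{3/2}\frac{\kappa w}\mu.$$

Now let $\Theta$ be compact with diameter $R>0$, and take a maximal $R/(n\mu)$-separated subset. By a volume argument it has at most $(1+2n\mu)^p$ points, so the stated $L$ is admissible. Its width is at most $w(\Theta)$, and the losses remain $\kappa$-layered on it. Run Algorithm 1 on this net, or output its only point if it has just one.

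Since $F$ is $n\kappa$-Lipschitz, restricting to the net raises $\min F$ by at most $\kappa R/\mu\le3\kappa w(\Theta)/\mu$. Dividing by $n$ gives the bound. Privacy follows from Theorem 4.4. ∎

**Proof of Corollary 4.6.** Let $\bar{\mathcal L}$ be the population risk. The expected excess population risk is at most the expected excess empirical risk plus $\mathbb E\sup_\Theta(\bar{\mathcal L}-\mathcal L)$. By symmetrization and the contraction principle, with independent random signs $\epsilon_i$, the last term is at most

$$\frac2n\,\mathbb E\Big\|\sum_i\epsilon_ix_{z_i}\Big\|\le\frac2{\sqrt n}.$$

Apply Theorem 4.5 with $\kappa=1$ and $w(\Theta)\le\sqrt p$. ∎

## D Lower Bound Analysis

A *null record* is one whose loss is identically zero.

### D.1 Proof of Theorem 4.7

We place a hard selection problem in each column of $W$, in the spirit of Steinke and Ullman [2017] and Ganesh et al. [2022].

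Let $\mathcal C$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^k$. By volume, $|\mathcal C|\ge2^k$. Put $a=1/(4\sqrt s)$. For a column $j$ and signs $\omega\in\{\pm1\}^{\mathcal C}$, define

$$\ell(W;j,\omega)=-\sum_{c\in\mathcal C}\omega_c\big(a-\|We_j-c/\sqrt s\|\big)_+.$$

The summands are nonzero on disjoint open balls. This is therefore a 1-Lipschitz function of $We_j$, bounded in absolute value by $a$.

For each column, draw $k$ independent uniform sign vectors. Repeat each of the resulting $p$ records $m=\lfloor1/(5\tau)\rfloor\ge1/(10\tau)$ times, and pad the dataset with null records.

In each column, with probability at least $1-1/e$, some $c\in\mathcal C$ has all $k$ signs positive. In that case, set the column to $c/\sqrt s$. Otherwise, set it to a point of norm at most $1/\sqrt s$ on the boundary of one of the balls, where the losses vanish. The resulting matrix lies in $\Theta$, so

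$$\mathbb E\min F\le-(1-1/e)\,pma.$$

Now fix one of the $p$ records. If its $m$ copies are replaced by null records, the output becomes independent of its signs, and its expected loss at that output is zero. The replacement changes the output law by at most $m\tau\le1/5$ in total variation. Its expected loss in the actual run is thus at least $-2a/5$. Summing over records,

$$\mathbb E\big[F(\hat\theta)-\min F\big]\ge\Big(\frac35-\frac1e\Big)pma\ge\frac{\sqrt{kp}}{175\,\tau}.$$

Some dataset attains this average. Divide by $n$. ∎

### D.2 Proof of Theorem 4.8

Let $\alpha$ be the supremum of $\mathbb EF(\hat\theta)-\min F$ over datasets. If $\alpha>(n-1)/12$, the claim follows from $n\ge p/\tau$. Assume otherwise.

*Stability forces $\beta\le12\tau$.* Write $x=\langle e_1,\theta\rangle$. For $t\in[-1,1]$, take one null record and $n-1$ records with loss $-(|x|+tx)/2$. By Markov's inequality,

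$$\Pr(|x|<1/2)\le\frac{4\alpha}{n-1}\le\frac13.$$

In the same way, $\Pr(x\ge1/2)\ge5/6$ at $t=1$, and $\Pr(x\le-1/2)\ge5/6$ at $t=-1$. By continuity, there is a $t$ at which the events $\{x\ge1/2\}$ and $\{x\le-1/2\}$ have a common probability $\rho\ge1/3$.

Replace the null record by one with loss $-x$. This multiplies the ratio of the two probabilities by at least $e^\beta$. Stability gives

$$e^\beta\le\frac{\rho+\tau}{\rho-\tau}\le1+12\tau.$$

*Small $\beta$ forces large risk.* For a uniform unit vector $v$ and any $\|\theta\|\le1$, the spherical cap bound gives $\Pr(\langle v,\theta\rangle\ge1/2)\le e^{-p/8}$. Hence there is a unit vector $v$ whose cap $K=\{\theta:\langle v,\theta\rangle\ge1/2\}$ satisfies $\nu(K)\le e^{-p/8}$.

Take $m=\lfloor p/(400\tau)\rfloor\ge p/(800\tau)$ records with loss $-\langle v,\theta\rangle$, and pad with null records. The output lies in $K$ with probability at most

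$$e^{2\beta m}\nu(K)\le e^{0.06p-p/8}\le\tfrac12.$$

Outside $K$, we have $F-\min F\ge m/2$. The excess risk is therefore at least $m/(4n)\ge p/(3200\,n\tau)$. ∎
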